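\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\usepackage[utf8]{inputenc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\newcommand{\E}{\mathbb{E}}\newcommand{\Prob}{\mathbb{P}}\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\bm{A}}\newcommand{\bB}{\bm{B}}\newcommand{\bE}{\bm{E}}\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}\newcommand{\bI}{\bm{I}}\newcommand{\bO}{\bm{O}}\newcommand{\bQ}{\bm{Q}}
\newcommand{\bR}{\bm{R}}\newcommand{\bS}{\bm{S}}\newcommand{\bU}{\bm{U}}\newcommand{\bW}{\bm{W}}
\newcommand{\bY}{\bm{Y}}\newcommand{\bZ}{\bm{Z}}\newcommand{\bx}{\bm{x}}\newcommand{\by}{\bm{y}}
\newcommand{\bL}{\bm{\Lambda}}\newcommand{\bD}{\bm{\Delta}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
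\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The optimal number of passes for adaptive trace estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hutch++ trace estimator has adaptive variants, which find out how many matrix-vector products a given matrix requires, and single pass variants, which perform all products in parallel. We determine to what extent these two properties can be combined. Consider symmetric matrices with $\|\bA\|_F\le\kappa\eps$, where $\eps$ is the error tolerance, and let $m^*$ be the number of products in the best split between low-rank approximation and stochastic estimation for the matrix at hand. We prove that $(1+o(1))\log\kappa/\log\log\kappa$ passes are necessary and sufficient to stay within a sufficiently large constant factor of $m^*$. In particular, the usual strategy of doubling the number of products is not optimal. For any fixed number $p$ of passes, the smallest attainable factor is of order $\kappa^{2/p}(\log\kappa)^{-2+2/p}$. Both bounds are attained by a variant of Single Pass Hutch++ that uses each sketch to forecast the size of the next one. The lower bounds hold for all algorithms based on matrix-vector products. For positive semidefinite matrices and a relative tolerance $\eta$, a constant factor requires $\Theta(\log\eta^{-1}/\log\log\eta^{-1})$ passes.
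\end{abstract}

\section{Introduction}

Log-determinants, triangle counts and partition functions can all be written as the trace of a symmetric matrix $\bA\in\mathbb R^{n\times n}$ that is available only through matrix-vector products. Given a tolerance $\eps$ and a failure probability $\delta$, one seeks an estimate $\widehat t$ with
\begin{equation}\label{eq:goal}
\Prob\big(|\widehat t-\tr(\bA)|\le\eps\big)\ge1-\delta .
\end{equation}
The average of $m$ quadratic forms $\bx^T\bA\bx$ with standard Gaussian $\bx$ is unbiased and has variance $2\|\bA\|_F^2/m$. Hutch++~\cite{hpp} lowers this variance by first removing a low-rank approximation from $\bA$.

Persson, Cortinovis and Kressner~\cite{pck} developed Hutch++ in two directions. Their algorithm A-Hutch++ takes $\eps$ as input and searches for the rank $r$ that minimizes the total cost of the two phases. If $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $\bA$ and $\delta$ is fixed, then the idealized minimum in~\cite[Section 2.1.2]{pck} is, up to constants,
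\begin{equation}\label{eq:mstar}
m^*(\bA,\eps):=1+\min_{r\ge0}\Big(r+\eps^{-2}\sum_{i>r}\sigma_i^2\Big)
=1+\sum_{i}\min\{1,\sigma_i^2/\eps^2\}.
\end{equation}
The search is sequential. Their second algorithm, Nyström++, shares with Single Pass Hutch++~\cite{hpp,jiang} the property that all products are performed in one pass over $\bA$, but their number has to be supplied in advance. It is noted in~\cite[Section 3.2]{pck} that an adaptive version of Nyström++ would lose the single pass property.

This raises a quantitative question. If the singular values of $\bA$ were known, one pass with $O(m^*)$ products would give~\eqref{eq:goal}. \emph{How many passes does it cost not to know them?}

To make the question precise, we fix $\delta\in(0,1/2)$. In one \emph{pass}, a randomized algorithm chooses a nonempty block of vectors and receives its product with $\bA$. Both the vectors and their number may depend on all earlier passes.

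\begin{definition}
Let $\mathcal A_\kappa$ be the set of symmetric matrices, of any size, with $\|\bA\|_F\le\kappa\eps$. A \emph{$(p,R)$-estimator} for $\mathcal A_\kappa$ is an algorithm that makes at most $p$ passes and, for every $\bA\in\mathcal A_\kappa$, satisfies~\eqref{eq:goal} and uses at most $R\,m^*(\bA,\eps)$ products in expectation. We call $R$ the \emph{overhead}.
\end{definition}

On $\mathcal A_\kappa$ the value of $m^*$ ranges from $1$ to $1+\kappa^2$. The algorithms in~\cite{pck,chen} add a fixed number of vectors at a time, so their number of passes is proportional to their number of products. The usual remedy is to double the number of vectors until an error estimate is small; see, e.g.,~\cite[Section 3]{xtrace}. Geometric growth gives constant overhead with $O(\log\kappa)$ passes, or overhead $O(\kappa^{2/p})$ with $p$ passes. We are not aware of a better upper bound, or of any lower bound for $p\ge2$.

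\subsection{Contributions}

Our main result settles both regimes.

\begin{theorem}\label{thm:main}
There is a constant $R_0=R_0(\delta)$ such that the following holds as $\kappa\to\infty$.
\begin{enumerate}
\item[(a)] For fixed $R\ge R_0$, the smallest $p$ for which a $(p,R)$-estimator for $\mathcal A_\kappa$ exists is
\[
(1+o(1))\,\frac{\log\kappa}{\log\log\kappa}.
\]
\item[(b)] For fixed $p\ge1$, the infimum of the $R$ for which a $(p,R)$-estimator for $\mathcal A_\kappa$ exists is
\[
\Theta\big(\kappa^{2/p}(\log\kappa)^{-2+2/p}\big).
\]
\end{enumerate}
\end{theorem}

Section~\ref{sec:upper} proves the upper bounds. A sketch with $r$ vectors removes the singular values above some scale, but it also reveals roughly how many there are at a scale $\log r$ times smaller. Our algorithm uses this count to choose the size of the next sketch. All its vectors are independent Gaussians, and it does not need to know $\kappa$. Section~\ref{sec:lower} proves that no choice of vectors does better, by constructing a spectrum in which each group of eigenvalues conceals a larger group of smaller ones. It also treats positive semidefinite matrices with a relative tolerance.

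Several ingredients have precedents. Our forecast uses the cycle estimators for spectral moments of Li, Nguyen and Woodruff~\cite{lnw} and Kong and Valiant~\cite{kv}, grouped as in color-coding~\cite{ayz}. The bound in~\cite{kv} for the $t$th moment contains a factor $t^{O(t)}$, whereas part (b) requires $C^t$. Gaining a logarithm with Chebyshev polynomials, and proving the gain optimal by moment matching, is familiar from the estimation of support sizes~\cite{wy}. Moment matching has recently given near-optimal lower bounds for a single linear sketch of a matrix~\cite{yang}. The reduction of general algorithms to block Krylov data is due to Chewi et al.~\cite{chewi}; see also~\cite{dem}. The main new tool is Lemma~\ref{lem:poly}, which applies moment matching to Krylov sequences of unequal lengths whose number is proportional to the number of concealing eigenvalues.

The known lower bounds for trace estimation~\cite{hpp,jiang,wzz} count the products needed for a worst-case matrix and do not address our question. Lower bounds on the number of rounds are known for low-rank recovery~\cite{kw}. There the rounds are needed to locate singular vectors, even when the spectrum is known.

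\begin{remark}
The results concern passes and products in exact arithmetic. The constants in our proofs are large, and we do not claim that Algorithm~\ref{alg} outperforms doubling at practical problem sizes.
\end{remark}

\subsection{Notation}

The letters $C,c$ denote positive constants that may change from line to line. They are absolute or depend only on $\delta$, unless stated otherwise. For a matrix $\bB$ and $\mu>0$ we set
\[
N_{\bB}(\mu):=\sum_i\min\{1,\sigma_i(\bB)^2/\mu\}.
\]
Thus $m^*(\bA,\eps)=1+N_{\bA}(\eps^2)\le1+\rank\bA$, and $N_{\bB}(\mu/x)\le xN_{\bB}(\mu)$ for $x\ge1$. We write $(q)_j=q(q-1)\cdots(q-j+1)$, $T_q$ for the Chebyshev polynomial of degree $q$, and $\|\nu\|$ for the total variation of a signed measure. For an $m\times k$ standard Gaussian matrix $\bG$, each of the inequalities
\begin{equation}\label{eq:gauss}
\|\bB\bG\|_2\le\|\bB\|_F+(\sqrt k+u)\|\bB\|_2,\qquad \sigma_{\min}(\bG)\ge\sqrt m-\sqrt k-u
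\end{equation}
fails with probability at most $e^{-u^2/2}$; see~\cite{ds} and~\cite[Section 10]{hmt}.

\section{An adaptive variant of Single Pass Hutch++}\label{sec:upper}

\subsection{Derivation of the algorithm}

Each pass has a size parameter $r$. Let $\bm\Omega,\bm\Psi,\bm\Xi,\bm\Phi$ be independent standard Gaussian matrices with $2r$, $r$, $r$ and $4r+1$ columns, respectively. Let $\bQ$ be an orthonormal basis for $\range(\bA\bm\Omega)$ and set $\bB=(\bI-\bQ\bQ^T)\bA$. The products $\bB\bm\Psi$ and $\bB\bm\Xi$ are available without a second pass.

\subsubsection{Estimating the scale of the remainder}

\begin{lemma}\label{lem:scale}
Let $r\ge4$ and $\widehat\mu=2\|\bB\bm\Psi\|_2^2/r$. There is an absolute constant $C_1\ge1$ such that, with probability at least $1-Ce^{-cr}$,
\begin{gather}
\widehat\mu\ge\max\{\|\bB\|_2^2,\ \|\bB\|_F^2/r\},\label{eq:G1}\\
\widehat\mu\le C_1\mu\quad\text{for every $\mu>0$ with }N_{\bA}(\mu)\le r.\label{eq:G2}
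\end{gather}
\end{lemma}
\begin{proof}
Condition on $\bB$. Testing with a dominant singular vector shows that $\|\bB\bm\Psi\|_2^2$ is at least $\|\bB\|_2^2$ times a $\chi_r^2$ variable. Moreover, $\|\bB\bm\Psi\|_2^2\ge\|\bB\bm\Psi\|_F^2/r$, and~\cite[Lemma 2.2]{pck} gives
\[
\Prob\big(\|\bB\bm\Psi\|_F^2<r\|\bB\|_F^2/2\big)\le\Prob(\chi_r^2<r/2)\le e^{-r/16}.
\]
This proves~\eqref{eq:G1}.

Let $\tau=\sum_{i>r}\sigma_i^2$. We apply~\cite[Theorems 10.7 and 10.8]{hmt} with target rank and oversampling $r$, $t=e$ and $u=\sqrt{2r}$. With probability at least $1-Ce^{-r}$ they give
\[
\|\bB\|_F^2\le C\tau,\qquad\|\bB\|_2^2\le C(\sigma_{r+1}^2+\tau/r).
\]
(If $2r>n$, then $\bB=\bm0$.) By~\eqref{eq:gauss} with $u=\sqrt r$, it follows that $\widehat\mu\le C(\sigma_{r+1}^2+\tau/r)$. Finally, $N_{\bA}(\mu)\le r$ implies $\sigma_{r+1}^2<\mu$ and hence $\tau\le r\mu$.
\end{proof}

\subsubsection{Forecasting the next sketch size}

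We wish to estimate $N_{\bB}(\widehat\mu/q^2)$ for $q$ of order $\log r$. A constant factor is enough, so we can replace $\min\{1,q^2x\}$ by the polynomial
\[
f_q(x):=\frac1{2q}\sum_{l=1}^q\big(1-T_l(1-2x)\big)=\sum_{t=1}^qa_tx^t .
\]

\begin{lemma}\label{lem:f}
We have $\sum_t|a_t|\le6^q$, and $\frac18\min\{1,q^2x\}\le f_q(x)\le\min\{1,q^2x\}$ for $x\in[0,1]$.
\end{lemma}
\begin{proof}
The coefficients of $T_l(1-2x)$ alternate in sign, so their moduli sum to $T_l(3)\le6^l$. For $x=\sin^2\phi$ with $\phi\in[0,\pi/2]$,
\[
f_q(x)=\frac1q\sum_{l=1}^q\sin^2(l\phi)=\frac12+\frac1{4q}-\frac{\sin((2q+1)\phi)}{4q\sin\phi}.
\]
The upper bound follows from $|\sin l\phi|\le l\sin\phi$. If $q\phi\le\pi/2$, then $\sin l\phi\ge2l\phi/\pi$ gives $f_q(x)\ge q^2x/8$. Otherwise $q\sin\phi\ge1$, and the last expression is at least $1/4$.
\end{proof}

Let $\bS=\bB\bB^T/\widehat\mu$. Given $\bm\Omega$ and $\bm\Psi$, the $r$ columns of $\widehat\mu^{-1/2}\bB\bm\Xi$ are independent $N(\bm0,\bS)$ vectors. Form $q$ disjoint groups of $r_0=\lfloor r/q\rfloor$ columns, and let $\bS_i$ be the average of $\by\by^T$ over the columns $\by$ in group $i$. Then
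\begin{equation}\label{eq:fhat}
\widehat f:=\sum_{t=1}^q\frac{a_t}{(q)_t}\sum_{i_1,\dots,i_t\text{ distinct}}\tr(\bS_{i_1}\cdots\bS_{i_t})
\end{equation}
is an unbiased estimator of $\tr f_q(\bS)$. The sum over all orderings of a set of indices satisfies a recursion in the last factor. After a QR factorization of $\bB\bm\Xi$, evaluating~\eqref{eq:fhat} therefore takes at most $q2^q$ products of $r\times r$ matrices, which is polynomial in $r$ for $q=O(\log r)$.

\begin{lemma}\label{lem:var}
If $\|\bS\|_2\le1$, $\tr(\bS)\le r$ and $1\le q\le\frac1{16}\log r$, then the standard deviation of $\widehat f$ is at most $r^{1/4}$.
\end{lemma}
\begin{proof}
Write $\bS_i=\bS+\bE_i$. The $\bE_i$ are independent and centered, and
\begin{equation}\label{eq:cov}
\E[(\bE_i)_{ab}(\bE_i)_{cd}]=(\bS_{ac}\bS_{bd}+\bS_{ad}\bS_{bc})/r_0 .
\end{equation}
Expand the average of products of length $t$ in~\eqref{eq:fhat}. Each nonempty set of $j$ positions contributes a term
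\[
V=\frac1{(q)_j}\sum_{i_1,\dots,i_j\text{ distinct}}\tr(\bE_{i_1}\bS^{e_1}\cdots\bE_{i_j}\bS^{e_j})
\]
with fixed exponents $e_v\ge0$. In $\E V^2$ only pairs of traces with the same set of indices survive. By~\eqref{eq:cov}, $(q)_jr_0^j\,\E V^2$ is a sum over \emph{gluings}. A gluing assigns to each $\bE$-factor of the first trace a distinct partner in the second trace and one of two orientations. It joins the \emph{links} $\bS^{e_v}$ of the two traces into closed loops. Its value is a product of one trace of a positive power of $\bS$ per loop, and each such trace is at most $r$.

Call a link of the first trace \emph{short} if its loop contains no other link of the first trace. If $u$ of the $j$ links are not short, there are at most $j-u/2$ loops. The two ends of a short link are glued to the two ends of a single link of the second trace. Hence the partner and orientation of the factor before it determine those of the factor after it. So at most $(2j)^{u+1}$ gluings have a given set of $u$ links that are not short. Since $2j\le\sqrt r$, the sum over gluings is at most
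\[
\sum_{u=0}^j\binom ju(2j)^{u+1}r^{j-u/2}=2j\,r^j(1+2j/\sqrt r)^j\le(4r)^j .
\]
With $(q)_j\ge(q/e)^j$ and $r_0\ge r/(2q)$ we obtain $\E V^2\le(8e)^j\le25^j$. By the triangle inequality, the average of length $t$ has standard deviation at most $\sum_j\binom tj5^j\le6^t$. By Lemma~\ref{lem:f}, that of $\widehat f$ is at most $36^q\le r^{1/4}$.
\end{proof}

These estimates lead to Algorithm~\ref{alg}. Its output is that of Single Pass Hutch++~\cite{hpp}, with the low-rank approximation written as in~\cite{tyuc}.

\begin{algorithm}[ht]
\caption{Forecasting Hutch++}\label{alg}
\textbf{input:} Symmetric $\bA$. Tolerance $\eps$. Failure probability $\delta$. Integer growth factor $\rho$.\\
\textbf{output:} An estimate of $\tr(\bA)$.
\begin{algorithmic}[1]
\State Set $r=\rho$ and $\mu_*=\delta\eps^2/8$.
\Loop
\State Sample new $\bm\Omega,\bm\Psi,\bm\Xi,\bm\Phi$ and compute $\bA[\bm\Omega\ \bm\Psi\ \bm\Xi\ \bm\Phi]$.\Comment{$8r+1$ products}
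\State Compute $\bQ$ and $\widehat\mu=2\|\bB\bm\Psi\|_2^2/r$.
\If{$\widehat\mu\le\mu_*$}
\State Let $\widehat\bA=\bQ(\bm\Phi^T\bQ)^\dagger(\bA\bm\Phi)^T$.
\State \textbf{return} $\tr(\widehat\bA)+\frac1r\tr(\bm\Xi^T(\bA-\widehat\bA)\bm\Xi)$
\EndIf
\State Set $q=\min\{\lfloor\frac1{16}\log r\rfloor,\lceil(\widehat\mu/\mu_*)^{1/2}\rceil\}$ and compute $\widehat f$ by~\eqref{eq:fhat}.
\State Replace $r$ by $\rho\,\lceil\operatorname{median}\{r,\widehat f,q^2r\}\rceil$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the algorithm}

Both our upper and our lower bound are expressed through
\[
K_p(R):=R^p\,(p\log R)^{2p-2}.
\]

\begin{theorem}\label{thm:upper}
Let $\rho$ exceed a constant depending on $\delta$. For every symmetric $\bA$, Algorithm~\ref{alg} uses at most $C\rho\,m^*(\bA,\eps)$ products in expectation. With probability at least $1-\delta$, its error is at most $\eps$ and it stops within $p$ passes for every $p$ with $\|\bA\|_F^2\le c^pK_p(\rho)\eps^2$.
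\end{theorem}
\begin{proof}
A subscript $j$ refers to pass $j$. Note that $r_{j+1}\ge\rho r_j$ and $r_j\ge\rho^j$. Call a pass \emph{good} if~\eqref{eq:G1} and~\eqref{eq:G2} hold and, unless it is the last pass, $|\widehat f-\tr f_q(\bS)|\le r$. By Lemmas~\ref{lem:scale} and~\ref{lem:var}, pass $j$ is bad with conditional probability at most $Cr_j^{-3/2}$. For large $\rho$, all passes are good with probability at least $1-\delta/2$.

Suppose that pass $j$ is good and not the last. Interlacing of singular values gives $N_{\bB}\le N_{\bA}\le2r_j+N_{\bB}$. Lemma~\ref{lem:f} gives
\[
\tfrac18N_{\bB}(\widehat\mu_j/q_j^2)\le\tr f_{q_j}(\bS)\le N_{\bB}(\widehat\mu_j/q_j^2)\le q_j^2r_j .
\]
Hence $r_{j+1}/\rho\ge\max\{r_j,\tr f_{q_j}(\bS)-r_j\}\ge\frac12\tr f_{q_j}(\bS)$, and
\begin{equation}\label{eq:sandwich}
\tfrac1{18}N_{\bA}(\widehat\mu_j/q_j^2)\le r_{j+1}/\rho\le r_j+1+N_{\bA}(\widehat\mu_j/q_j^2).
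\end{equation}

\emph{Products.} In this situation $\widehat\mu_j>\mu_*$, so~\eqref{eq:G2} forces $r_j<N_{\bA}(\mu_*/C_1)$. Also $\widehat\mu_j/q_j^2\ge\mu_*/4$. By~\eqref{eq:sandwich}, $r_{j+1}\le C\rho m^*$. The sizes grow geometrically, so the first pass and all passes that follow a good pass cost at most $C\rho m^*$ together. A pass that follows a bad pass $j$ has size at most $\rho r_j\log^2r_j$. Its conditional expected cost is at most $C\rho r_j^{-1/2}\log^2r_j\le C\rho\,2^{-j/4}$, and these bounds sum to $C\rho$.

\emph{Error.} Condition on everything except $\bm\Phi$ and $\bm\Xi$ of the last pass, and let $k\le2r$ be the number of columns of $\bQ$. We have $\bA-\widehat\bA=\bB-\bQ(\bm\Phi^T\bQ)^\dagger\bm\Phi^T\bB$. Since $\bQ^T\bB=\bm0$, the matrices $\bm\Phi^T\bQ$ and $\bm\Phi^T\bB$ are independent. Moreover, $\E\|(\bm\Phi^T\bQ)^\dagger\|_F^2=k/(4r-k)\le1$. Hence $\E\|\bA-\widehat\bA\|_F^2\le2\|\bB\|_F^2$. If the pass is good, the mean squared error is at most $4\|\bB\|_F^2/r\le4\mu_*=\delta\eps^2/2$. The error then exceeds $\eps$ with probability at most $\delta/2$.

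\emph{Passes.} Suppose that all passes are good and that $\rho\ge18C_1$. By~\eqref{eq:sandwich}, $N_{\bA}(18\widehat\mu_j/(\rho q_j^2))\le r_{j+1}$. Therefore~\eqref{eq:G2} gives
\[
\widehat\mu_1\le\frac{C_1\|\bA\|_F^2}{\rho},\qquad\widehat\mu_{j+1}\le\frac{18C_1}{\rho q_j^2}\,\widehat\mu_j .
\]
If $q_j^2\ge\widehat\mu_j/\mu_*$, then pass $j+1$ is the last. So if there are more than $p$ passes, then $q_j=\lfloor\frac1{16}\log r_j\rfloor\ge\frac j{32}\log\rho$ for all $j<p$, and
\[
\mu_*<\widehat\mu_p\le\frac{C^p\|\bA\|_F^2}{\rho^p\,((p-1)!)^2(\log\rho)^{2p-2}} .
\]
Since $(p-1)!\ge(p/e)^{p-1}$, this implies $\|\bA\|_F^2>c^pK_p(\rho)\eps^2$.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

By scaling we take $\eps=1$. A \emph{list} $\Sigma$ is a finite multiset of nonnegative numbers, in which zeros are ignored. Let $\bL(\Sigma)$ be the $n\times n$ diagonal matrix with the four entries $\sqrt x,\sqrt x,-\sqrt x,-\sqrt x$ for each $x\in\Sigma$, filled up with zeros. Our inputs are $\bU^T\bL(\Sigma)\bU$, where $\Sigma$ is random and $\bU$ is an independent Haar orthogonal matrix.

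\subsection{Reduction to Krylov data}

Let $\bx_1,\dots,\bx_k$ be independent standard Gaussian vectors. The \emph{Krylov data} of a symmetric matrix $\bL$ with depths $D_1,\dots,D_k$ are the inner products among the vectors $\bL^t\bx_a$, $0\le t\le D_a$. Their law depends only on the spectrum of $\bL$, and the blocks of a direct sum contribute independent summands. The next lemma is the reduction of~\cite{chewi}, with the passes accounted for.

\begin{lemma}\label{lem:sim}
The run of any algorithm on $\bU^T\bL\bU$ can be simulated in distribution, pass by pass, by a randomized procedure that accesses $\bL$ only through Krylov data. At any stage the procedure has used at most one vector $\bx_a$ per product. The depth used for $\bx_a$ is at most the number of simulated passes from the one containing the $a$th product onward.
\end{lemma}
\begin{proof}
We expose $\bU$ gradually. If $\bU^T$ has been exposed on a subspace $\mathcal K$, then conditionally $\bU$ is a uniformly random isometry from $(\bU^T\mathcal K)^\perp$ onto $\mathcal K^\perp$. This remains true after exposing $\bU$ or $\bU^T$ on a further vector chosen from the past. We start with $\mathcal K=\{\bm0\}$.

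Process the query vectors $\bm v_a$ of a pass in order. If $\bm v_a\notin\bU^T\mathcal K$, then $\bU$ maps its normalized component orthogonal to $\bU^T\mathcal K$ to a uniform unit vector in $\mathcal K^\perp$. We realize this vector as the normalized projection of $\bx_a$ and add $\bx_a$ to $\mathcal K$. At the end of the pass, we replace $\mathcal K$ by $\mathcal K+\bL\mathcal K$. The images under $\bU^T$ of the new orthonormal directions form a uniform frame orthogonal to the earlier images, which the procedure samples itself. All answers $\bU^T\bL\bU\bm v_a$ are now determined. Every coefficient needed in these steps is a function of the stated inner products.
\end{proof}

Fix the depths and a randomized test of the Krylov data, and let $F(\Sigma)$ be the probability that the test accepts the data of $\bL(\Sigma)$. Let $\mathcal P(d,s)$ be the random list $\{s\cos^2\theta_1,\dots,s\cos^2\theta_d\}$, where $e^{\pm\mathrm i\theta_1},\dots,e^{\pm\mathrm i\theta_d}$ are the eigenvalues of a Haar matrix in $SO(2d)$. In the presence of this list, $F$ depends on any further entry almost like a polynomial of low degree.

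\begin{lemma}\label{lem:poly}
There is an absolute constant $\Gamma\ge e$ with the following property. Assume that $\sum_a\Gamma^{2D_a+1}\le d$. Let $\nu$ be a finitely supported signed measure on $[0,1]$ that annihilates the polynomials of degree at most $q$. Then, for every $s>0$ and every fixed list $\Sigma$ with $4(|\Sigma|+d+1)\le n$,
\[
\Big|\int\E F\big(\Sigma\cup\mathcal P(d,s)\cup\{sx\}\big)\,d\nu(x)\Big|\le C\|\nu\|\big(e^{-q}+e^{-c\sqrt d}\big).
\]
\end{lemma}
\noindent The proof is given in Appendix~\ref{app}.

\subsection{Concealing many small eigenvalues}

Let $\xi_l=\sin^2(l\pi/(2q))$ for $l=0,\dots,q$, and let $\ell_0,\dots,\ell_q$ be the Lagrange polynomials for these nodes. Lemma~\ref{lem:poly} lets us replace a small entry $x$ by the node $\xi_l$ with weight $\ell_l(x)$. Almost all of the weight falls on $\xi_0=0$, so the entry mostly disappears. Some weights are negative, however. The following lemma cancels them against a short random list.

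\begin{lemma}\label{lem:decoy}
Let $0<y\le1/(16q^2)$. There are random lists $\mathcal B_x$, $x\in[0,y]$, with entries in $\{\xi_1,\dots,\xi_q\}$, such that for every bounded function $G$ of lists
\begin{equation}\label{eq:decoy}
\sum_{l=0}^q\ell_l(x)\,\E G(\mathcal B_0\cup\{\xi_l\})=\E G(\mathcal B_x).
\end{equation}
Moreover, $\E2^{|\mathcal B_x|}\le e^{10q^2y}$ and $\sum_l|\ell_l(x)|\le2$.
\end{lemma}
\begin{proof}
Since $x\le q^{-2}\le\xi_1$, the product formula for $\ell_l$ gives $|\ell_l(x)|\le b_l:=y|\ell_l'(0)|$ for $l\ge1$. It also shows that $\ell_l'(0)$ has sign $(-1)^{l+1}$ for all $l\ge0$. Differentiating $T_q(1-2x)=\sum_l(-1)^l\ell_l(x)$ at $0$ yields $\sum_l|\ell_l'(0)|=2q^2$. Hence $b:=\sum_{l\ge1}b_l\le2q^2y\le1/8$ and $|\ell_0(x)-1|\le b$, which proves the last claim.

We describe a random list by its probability generating function, with $z_l$ marking the entries $\xi_l$. Put $\beta(z)=\sum_{l\ge1}b_lz_l$ and consider
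\[
\frac{(1-2b)\big(\ell_0(x)+\sum_{l\ge1}\ell_l(x)z_l\big)}{1-2\beta(z)}
=(1-2b)\bigg(\frac12+\frac{\ell_0(x)-\frac12+\sum_{l\ge1}(\ell_l(x)+b_l)z_l}{1-2\beta(z)}\bigg).
\]
The right-hand side has nonnegative Taylor coefficients, and the left-hand side equals $1$ at $z=(1,\dots,1)$. So this function defines a random list $\mathcal B_x$. It is the generating function of $\mathcal B_0$ multiplied by $\ell_0(x)+\sum_{l\ge1}\ell_l(x)z_l$, which is~\eqref{eq:decoy}. At $z=(2,\dots,2)$ its value is at most $(1+b)(1-2b)/(1-4b)\le e^{5b}$.
\end{proof}

We now build a spectrum with $P\ge1$ levels. For an integer $\rho\ge2$ set
\[
q=\lceil2P\log\rho\rceil,\qquad y=\frac1{40\rho q^2},\qquad d_j=\rho^j,\qquad s_j=4y^{j-P}\qquad(j=1,\dots,P).
\]
The last level $\mathcal L_P$ consists of $d_P$ copies of $s_P=4$. For $j<P$, the level $\mathcal L_j$ is the union of $\mathcal P(d_j,s_j)$ and $2d_{j+1}$ copies of the scaled list $s_j\mathcal B_0$. All these random lists are independent. Let $\Sigma_P=\mathcal L_1\cup\dots\cup\mathcal L_P$.

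Only finitely many random lists occur below, and their laws do not depend on $n$. We set $F=0$ on lists that are too long for dimension $n$. We take $n$ so large that the total error caused by this convention is at most $1/\rho$, and also $n\ge20d_P$.

\begin{lemma}\label{lem:levels}
There are random lists $\Sigma_1,\dots,\Sigma_{P-1}$ such that the following holds for $j=1,\dots,P$.
\begin{enumerate}
\item[(i)] With probability at least $1-C/\rho$, the list $\Sigma_j$ has at most $4d_j$ entries and their sum is at most $3d_1s_1$.
\item[(ii)] If $\sum_a\Gamma^{2D_a+1}\le d_j$, then $|\E F(\Sigma_P)-\E F(\Sigma_j)|\le C/\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal L_P'=\mathcal L_P$. Given $\mathcal L_{i+1}'$, bring it to exactly $2d_{i+1}$ entries by adding zeros or discarding any excess. Each entry has the form $s_ix$ with $x\in[0,y]$. Let $\mathcal L_i'$ be the union of $\mathcal P(d_i,s_i)$ and, for each of these entries, an independent copy of $s_i\mathcal B_x$. Set $\Sigma_i=\mathcal L_1\cup\dots\cup\mathcal L_{i-1}\cup\mathcal L_i'$.

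By Lemma~\ref{lem:decoy}, the number $X$ of entries of $\mathcal L_i$ or $\mathcal L_i'$ outside $\mathcal P(d_i,s_i)$ satisfies $\E2^X\le e^{20q^2yd_{i+1}}=e^{d_i/2}$. Each of these lists therefore has at most $2d_i$ entries, except with probability $e^{-d_i/6}$. Its entries are at most $s_i$, and $d_{i+1}s_{i+1}=d_is_i/(40q^2)$. This proves (i).

For $j\le i<P$, we pass from $\Sigma_{i+1}$ to $\Sigma_i$ by discarding the excess and then making $2d_{i+1}$ replacements. Each replaces one entry $s_ix$, together with one copy of $s_i\mathcal B_0$, by $s_i\mathcal B_x$. Throughout, $\mathcal P(d_i,s_i)$ is independent of the rest of the list. Condition on the rest, apply Lemma~\ref{lem:poly} with $\nu=\delta_x-\sum_l\ell_l(x)\delta_{\xi_l}$, and then average over the copy of $\mathcal B_0$ using~\eqref{eq:decoy}. This gives
\[
|\E F(\Sigma_{i+1})-\E F(\Sigma_i)|\le e^{-d_{i+1}/6}+Cd_{i+1}\big(e^{-q}+e^{-c\sqrt{d_i}}\big)\le C/d_i ,
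\]
because $e^{-q}\le d_P^{-2}$ and $d_{i+1}\le d_i^2$. Summing over $i$ proves (ii).
\end{proof}

\subsection{Counting passes}

An algorithm that has used only a small multiple of $d_j$ products cannot rule out that the rank is $O(d_j)$, so it cannot afford a much larger block. It may look further ahead by spending many passes on small blocks. The parameter $T$ below accounts for this possibility.

\begin{theorem}\label{thm:lower}
For every integer $T\ge1$ there is a constant $C_T$, depending only on $T$ and $\delta$, with the following property. Let $R\ge2$, $P\ge1$ and $\kappa^2\ge C_T^PK_P(R)$. Suppose that an algorithm makes at most $p\ge1$ passes and, for every $\bA\in\mathcal A_\kappa$, satisfies~\eqref{eq:goal} and uses at most $R(1+\rank\bA)$ products in expectation. Then
\begin{equation}\label{eq:lower}
p\ge P+1-\Big\lfloor\frac P{2T}\Big\rfloor-\Big\lfloor\frac{p-1}T\Big\rfloor .
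\end{equation}
The same holds if $\mathcal A_\kappa$ is replaced by the positive semidefinite matrices with $\tr(\bA)\le\kappa^2\eps$.
\end{theorem}
\begin{proof}
Put $\alpha=\frac12-\delta$, $\gamma=\min\{\Gamma^{-5T}/2,\alpha^2/16\}$ and $\rho=\lceil C_0R\rceil$, where $C_0\ge2\Gamma^{5T}$ is sufficiently large in terms of $T$ and $\delta$. Let $k_0=0$ and $k_j=\gamma d_j$ for $j\ge1$. We run the algorithm on $\bU^T\bL(\Sigma_P)\bU$, or on its square in the positive semidefinite case. On the event in Lemma~\ref{lem:levels}(i), we have $\rank\bL(\Sigma_j)\le16d_j$ and, for a suitable $C_T$,
\begin{equation}\label{eq:inclass}
\|\bL(\Sigma_j)\|_F^2+8\le16d_1s_1=64\rho(40\rho q^2)^{P-1}\le C_T^PK_P(R)\le\kappa^2 .
\end{equation}
So the guarantees of the algorithm apply on this event.

\emph{Step 1: with probability at least $\alpha$, more than $k_P$ products are used.} Fix $\Sigma_P$ in the above event. The matrix $\bL=\bL(\Sigma_P)$ has at least $2d_P$ eigenvalues $2$ and at least $2d_P+2$ eigenvalues $0$. Let $\bL'$ be obtained by changing two eigenvalues from $0$ to $2$. The resulting input is admissible by~\eqref{eq:inclass}, and its trace is larger by at least $4$.

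With $k=\lfloor k_P\rfloor$ vectors and arbitrary depths, these two groups of eigenvalues enter the Krylov data only through two independent $k\times k$ Wishart matrices. Their degrees of freedom are $(2d_P,2d_P+2)$ for $\bL$ and $(2d_P+2,2d_P)$ for $\bL'$. The ratio of the two Wishart densities is proportional to the determinant, which is a product of independent $\chi^2$ variables. Hence their $\chi^2$-divergence is
\[
\prod_{i=0}^{k-1}\Big(1+\frac2{2d_P-i}\Big)-1\le e^{2\gamma}-1\le4\gamma .
\]
The Krylov data of $\bL$ and $\bL'$ are thus within total variation distance $2\sqrt\gamma\le\alpha/2$. No output is accurate for both inputs. By Lemma~\ref{lem:sim}, the algorithm stops within $k_P$ products with probability at most $2\delta+\alpha/2=1-3\alpha/2$. The claim follows for large $C_0$.

\emph{Step 2: levels are rarely skipped.} The \emph{endpoint} of a pass is the number of products used up to and including that pass. Call $j\in\{0,\dots,P-1\}$ \emph{skipped} if there is an endpoint above $k_j$ and the first such endpoint exceeds $k_{j+1}$. Call $j$ \emph{crowded} if, for some $1\le i\le j$, more than $T(j-i+1)$ endpoints lie in $(k_{i-1},k_j]$. Let $\mathcal E_j$ be the event that $j$ is skipped and not crowded. We claim that
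\begin{equation}\label{eq:Ej}
\Prob(\mathcal E_j)\le\frac{17R}{\gamma\rho}+\frac C\rho\le\frac\alpha{2T}.
\end{equation}
The second inequality holds for large $C_0$. The first pass does not depend on the input, so for $j=0$ the first inequality is Markov's inequality applied to $\bA=\bm0$.

For $j\ge1$, simulate the algorithm until it stops or requests a pass that would end above $k_j$ or make $j$ crowded. This request is not answered, and at this point $\mathcal E_j$ is decided. For $a\in(k_{i-1},k_i]$, at most $T(j-i+1)$ passes were simulated from the $a$th product onward. By Lemma~\ref{lem:sim}, the event $\mathcal E_j$ is a test of the Krylov data with depths $D_a=2T(j-i+1)$, where the factor $2$ covers the squared input. These depths satisfy
\[
\sum_a\Gamma^{2D_a+1}\le\sum_{i=1}^j\gamma\rho^i\,\Gamma^{5T(j-i+1)}\le2\gamma\Gamma^{5T}d_j\le d_j .
\]
By Lemma~\ref{lem:levels}(ii), replacing $\Sigma_P$ by $\Sigma_j$ changes $\Prob(\mathcal E_j)$ by at most $C/\rho$. For $\Sigma_j$, Lemma~\ref{lem:levels}(i) and Markov's inequality bound this probability by $R(1+16d_j)/k_{j+1}+C/\rho$. This proves~\eqref{eq:Ej}.

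\emph{Step 3: few levels are crowded.} Take the largest crowded $j$ with a corresponding interval $[i,j]$, then the largest crowded index below $i$, and so on. The resulting intervals are disjoint and cover all crowded indices. An interval with $h$ indices accounts for more than $Th$ endpoints, and different intervals account for different endpoints. So at most $\lfloor(p-1)/T\rfloor$ indices are crowded.

By Step 1 and~\eqref{eq:Ej}, with positive probability more than $k_P$ products are used and at most $\lfloor P/(2T)\rfloor$ of the events $\mathcal E_j$ occur. Such a run has an endpoint in $(k_j,k_{j+1}]$ for every $j$ that is not skipped, and one more above $k_P$. This proves~\eqref{eq:lower}.
\end{proof}

We can now combine the two bounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg} with $\rho=\lfloor R/C\rfloor$ and abort it after $p$ passes. By Theorem~\ref{thm:upper}, this is a $(p,R)$-estimator whenever $R\ge R_0$ and $\kappa^2\le c^pK_p(R)$. Conversely, Theorem~\ref{thm:lower} applies to every $(p,R)$-estimator, since $m^*\le1+\rank\bA$.

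For (b), take $P=T=p$. Then~\eqref{eq:lower} would read $p\ge p+1$, so $\kappa^2<C_p^pK_p(R)$ is necessary. The optimal overhead therefore satisfies $R^p(\log R)^{2p-2}=\Theta(\kappa^2)$, which is the claim.

For (a), note that $\log(C^pK_p(R))=2p\log p+O(p)$ for fixed $R$ and any fixed $C>0$. This gives the upper bound. For fixed $T$, it also allows $P=(1+o(1))\log\kappa/\log\log\kappa$ in Theorem~\ref{thm:lower}. We obtain $(1+1/T)p\ge(1-1/(2T))P$, and $T$ is arbitrary.
\end{proof}

\subsection{Positive semidefinite matrices}

Hutch++ and Nyström++ are usually analyzed for positive semidefinite matrices and a relative tolerance. In this setting no parameter $\kappa$ is needed.

\begin{corollary}\label{cor:psd}
Let $R$ be a sufficiently large constant. Let $p(\eta)$ be the least number of passes of an algorithm that, for every positive semidefinite $\bA$, has error at most $\eta\tr(\bA)$ with probability at least $1-\delta$ and uses at most $R\,m^*(\bA,\eta\tr(\bA))$ products in expectation, where $m^*(\bm0,0):=1$. Then, as $\eta\to0$,
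\[
\Big(\frac12-o(1)\Big)\frac{\log\eta^{-1}}{\log\log\eta^{-1}}\le p(\eta)\le(1+o(1))\frac{\log\eta^{-1}}{\log\log\eta^{-1}} .
\]
\end{corollary}
\begin{proof}
If $\tr(\bA)\le\eta^{-1}$, such an algorithm satisfies~\eqref{eq:goal} with $\eps=1$. The lower bound follows as above from the last statement of Theorem~\ref{thm:lower} with $\kappa^2=\eta^{-1}$.

For the upper bound, spend one pass on the average $t_0$ of $k$ Gaussian quadratic forms, for a large constant $k$. If $t_0=0$, return $0$. Otherwise $t_0/\tr(\bA)$ is a convex combination of independent variables $\chi_k^2/k$. It lies in $[1/2,2]$ with probability at least $1-\delta/2$, and $\E(\tr(\bA)/t_0)^2\le C$ by convexity. Now use the estimator of Theorem~\ref{thm:main}(a) with $\eps=\eta t_0/2$, $\kappa=4/\eta$ and failure probability $\delta/2$. The cost bound in Theorem~\ref{thm:upper} holds for all inputs, and
\[
m^*(\bA,\eps)\le\big(1+4(\tr(\bA)/t_0)^2\big)\,m^*(\bA,\eta\tr(\bA)).
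\]
Taking the expectation completes the proof.
\end{proof}

\section{Conclusion}

We have determined the cost in passes of adapting a trace estimator to its input: with the leading constant for constant overhead, and up to a constant factor in the overhead for a fixed number of passes. The optimum is attained by independent Gaussian sketches whose sizes alone are chosen adaptively. We have not closed the factor $2$ in Corollary~\ref{cor:psd}, and we have treated $\delta$ as a constant. Whether a forecast of small degree improves on doubling in practice remains to be tested.

\appendix
\section{Gram matrices of Haar Krylov sequences}\label{app}

This appendix proves Lemma~\ref{lem:poly}. Let $\bO$ be Haar in $SO(d)$. Let $\bx_a\in\mathbb R^d$ and $\bm g_a\in\mathbb R^2$, $a=1,\dots,k$, be independent standard Gaussian vectors, and let $\bR_\theta$ be the rotation of $\mathbb R^2$ by $\theta$. Given integers $L_a\ge0$, let $\bY$ have the columns $\bO^h\bx_a$ and let $\bZ_\theta$ have the rows $(\bR_\theta^h\bm g_a)^T$. Both are indexed by the $M$ pairs $(a,h)$ with $0\le h\le L_a$. Set $\bH=\bY^T\bY$ and $\bD_\theta=\bZ_\theta\bZ_\theta^T$. Throughout we assume
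\begin{equation}\label{eq:graded}
\sum_a\Gamma^{L_a+1}\le d
\end{equation}
for a sufficiently large absolute constant $\Gamma$.

\begin{theorem}\label{thm:trig}
Let $|\varphi|\le1$ be measurable, and let $\nu$ be a finitely supported signed measure on the circle that annihilates the trigonometric polynomials of degree at most $2q$. Then
\[
\Big|\int\E\varphi(\bH+\bD_\theta)\,d\nu(\theta)\Big|\le C\|\nu\|\big(e^{-q}+e^{-c\sqrt d}\big).
\]
\end{theorem}

The proof requires the density of $\bH$ and a lower bound on $\bH$. Both $\bH$ and $\bD_\theta$ lie in the linear space $\mathcal T$ of symmetric matrices whose entry at $((a,h),(b,h'))$ depends only on $a$, $b$ and $h-h'$. The subscripts $0$, $-$ and $+$ denote restriction to the indices with $h=0$, $h<L_a$ and $h>0$, respectively. Thus $\bO\bY_-=\bY_+$ and $\bH_-=\bH_+$. The first lemma is a block analogue of the description of Haar matrices by Killip and Nenciu~\cite{kn}.

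\begin{lemma}\label{lem:density}
The density of $\bH$ on $\mathcal T$ vanishes outside the positive definite matrices, and on them it is
\[
w(\bH)\propto(\det\bH)^{(d-M-1)/2}\,(\det\bH_-)^{-(d-M+k-1)/2}\,e^{-\tr(\bH_0)/2}.
\]
\end{lemma}
\begin{proof}
If all $L_a=0$, this is the Wishart density. Now extend one sequence, with last vector $\by$, by $\bO\by$, and denote the new Gram matrix by $\bH'$. Given $\bY$, the projection of $\bO\by$ onto $\range(\bY_+)$ is determined. Its other component is uniform on a sphere in a space of dimension $d-M+k$, with squared radius $\varrho^2=\det\bH_-'/\det\bH_-$.

Let $\bm z$ be the projection of this component onto the $k$-dimensional orthogonal complement of $\range(\bY_+)$ in $\range(\bY)$. Its density is proportional to
\[
(\varrho^2-\|\bm z\|_2^2)_+^{(d-M-2)/2}\varrho^{-(d-M+k-2)},\qquad\text{and}\quad\varrho^2-\|\bm z\|_2^2=\det\bH'/\det\bH .
\]
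The new free entries of $\bH'$ are the $k$ numbers $\bY_0^T\bO\by$. They are an affine function of $\bm z$ with Jacobian $(\det\bH/\det\bH_-)^{1/2}$. Multiplying their conditional density by $w(\bH)$ cancels all powers of $\det\bH$ and $\det\bH_-$, and leaves the claimed formula for $\bH'$.
\end{proof}

Let $\bW$ be the diagonal matrix with entry $10^{h+1}$ at $(a,h)$, and let
\[
\mathcal G_t=\{\bH\in\mathcal T:\bH\succeq td\,\bW^{-2}\}.
\]
Write $L=\max_aL_a$, $n_h=|\{a:L_a\ge h\}|$ and $\zeta_h=\Gamma^{-(h+1)/4}$. By~\eqref{eq:graded}, for $0\le h\le L$,
\begin{equation}\label{eq:sizes}
n_h\le\zeta_h^4d,\qquad\sum_{i\ge h}n_i\le2\zeta_h^4d,\qquad\zeta_h^2d\ge\sqrt d,\qquad L+1\le\log d .
\end{equation}

\begin{lemma}\label{lem:cond}
We have $\Prob(\bH\notin\mathcal G_1)\le Ce^{-c\sqrt d}$.
\end{lemma}
\begin{proof}
Let $\bY_h$ contain the columns with exponent $h$, let $\mathcal S_h=\range[\bY_h\ \cdots\ \bY_L]$, and let $\widetilde\bY_h$ be the projection of $\bY_h$ onto $\mathcal S_{h+1}^\perp$. We expose $\bY_L,\bY_{L-1},\dots$ in this order. The block $\bY_h$ consists of $\bO^{-1}\bY_{h+1}$ and of new independent standard Gaussian columns, one for each $a$ with $L_a=h$.

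Before this block is exposed, $\bO^{-1}$ is known on $\mathcal S_{h+2}$, which it maps into $\mathcal S_{h+1}$, and is otherwise uniform. We may therefore write
\[
\bO^{-1}\widetilde\bY_{h+1}=\bG\bm C,\qquad\bm C=(\bG^T\bG)^{-1/2}(\widetilde\bY_{h+1}^T\widetilde\bY_{h+1})^{1/2},
\]
where $\bG$ has standard Gaussian columns in $(\bO^{-1}\mathcal S_{h+2})^\perp\supset\mathcal S_{h+1}^\perp$. Hence $\widetilde\bY_h=\bG'\operatorname{diag}(\bm C,\bI)$, where $\bG'$ has $n_h$ standard Gaussian columns in $\mathcal S_{h+1}^\perp$.

Apply~\eqref{eq:gauss} with $u=\zeta_h\sqrt d$ and use~\eqref{eq:sizes}. Except with probability $Ce^{-c\sqrt d}$, we have at every step
\[
\sigma_{\min}(\bG')\ge(1-4\zeta_h)\sqrt d,\qquad\|\bG\|_2\le(1+4\zeta_h)\sqrt d,\qquad\|\bY_h\|_2\le2\sqrt d .
\]
By induction, for large $\Gamma$,
\[
\sigma_{\min}(\widetilde\bY_h)\ge\sqrt d\,\prod_{i\ge h}\frac{1-4\zeta_i}{1+4\zeta_i}\ge\frac{\sqrt d}2 .
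\]
For a vector $\bm z$ with blocks $\bm z_h$, projecting $\bY\bm z$ onto $\mathcal S_{h+1}^\perp$ gives $\|\bm z_h\|_2\le2\|\bY\bm z\|_2/\sqrt d+4\sum_{i<h}\|\bm z_i\|_2$. Thus $\|\bm z_h\|_2\le2\cdot5^h\|\bY\bm z\|_2/\sqrt d$, and so $d\|\bW^{-1}\bm z\|_2^2\le\|\bY\bm z\|_2^2$.
\end{proof}

We now use the second moment method for mixtures~\cite{ingster}, and continue the second moment analytically in $\theta$.

\begin{proof}[Proof of Theorem~\ref{thm:trig}]
Call $\bm g=(\bm g_a)_a$ \emph{good} if $\sum_{a:L_a\ge h}\|\bm g_a\|_2^2\le9\zeta_h^2d$ for all $h\le L$, and let $1_{\bm g}$ be the indicator of this event. By~\eqref{eq:gauss}, \eqref{eq:sizes} and Lemma~\ref{lem:cond}, there is $\omega=Ce^{-c\sqrt d}$ that bounds both $\Prob(1_{\bm g}=0)$ and $\Prob(\bH\notin\mathcal G_1)$.

We allow complex $\theta$ with $|\operatorname{Im}\theta|\le1$, so that $\|\bR_\theta^h\|_2\le e^h$. Transposes are taken without conjugation. For good $\bm g$ and large $\Gamma$, the matrix $\bZ=\bZ_\theta$ and its blocks $\bZ_h$ satisfy
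\begin{equation}\label{eq:Z}
\|\bZ_h\|_F\le3e^h\zeta_h\sqrt d,\qquad\|\bW\bZ\|_F^2\le d/100 .
\end{equation}
For real $\theta$ this gives $\bm0\preceq\bD_\theta\preceq\frac d{100}\bW^{-2}$.

\emph{Step 1: the second moment.} For real $\theta$ let $w_\theta(\bS)=\E[1_{\bm g}\,w(\bS-\bD_\theta)]$. Then $\E\varphi(\bH+\bD_\theta)$ differs from $\int_{\mathcal G_1}\varphi w_\theta$ by at most $2\omega$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\Big|\int\!\!\int_{\mathcal G_1}\varphi w_\theta\,d\nu(\theta)\Big|^2\le\iint J(\theta,\theta')\,d\nu(\theta)\,d\nu(\theta'),\qquad J(\theta,\theta'):=\int_{\mathcal G_1}\frac{w_\theta w_{\theta'}}w .
\end{equation}
Write $\bD=\bD_\theta$, and let $\bZ',\bD'$ be formed from $\theta'$ and an independent copy $\bm g'$. If $\bm g,\bm g'$ are good and $\bH+\bD+\bD'\in\mathcal G_1$, then $\bH\in\mathcal G_{1/2}$ and so $w(\bH)>0$. The substitution $\bS=\bH+\bD+\bD'$ therefore yields
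\[
J=\E\big[1_{\bm g}1_{\bm g'}1_{\{\bH+\bD+\bD'\in\mathcal G_1\}}\,\mathcal R\big],\qquad
\mathcal R:=\frac{w(\bH+\bD)\,w(\bH+\bD')}{w(\bH)\,w(\bH+\bD+\bD')} .
\]

\emph{Step 2: a bound on $\mathcal R$.} Fix $\bH\in\mathcal G_{1/2}$ and let $\bE=\bZ^T\bH^{-1}\bZ'$, a $2\times2$ matrix. The exponential factor of $w$ cancels in $\mathcal R$. By the matrix determinant lemma, $\mathcal R=\chi^{-(d-M-1)/2}\chi_-^{(d-M+k-1)/2}$, where
\[
\chi=\det\big(\bI-(\bI+\bZ^T\bH^{-1}\bZ)^{-1}\bE\,(\bI+\bZ'^T\bH^{-1}\bZ')^{-1}\bE^T\big),
\]
and $\chi_-,\bE_-$ are formed in the same way from the restricted matrices. We have $\|\bW^{-1}\bH^{-1}\bW^{-1}\|_2\le2/d$, and likewise after restriction. For good $\bm g,\bm g'$, the bound~\eqref{eq:Z} shows that $\bE$, $\bZ^T\bH^{-1}\bZ$ and $\bZ'^T\bH^{-1}\bZ'$ have Frobenius norm at most $1/50$ throughout the strip $|\operatorname{Im}\theta|\le1$. Hence $|\log\chi|\le2\|\bE\|_F^2$. It follows that $\mathcal R$ extends to a bounded analytic function of $\theta$ in the strip, with
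\begin{equation}\label{eq:R}
|\mathcal R|\le\exp\big(d\|\bE\|_F^2+d\|\bE_-\|_F^2\big).
\end{equation}

Let $\|X\|_{\psi_2}=\inf\{t>0:\E e^{X^2/t^2}\le2\}$, with the expectation over $\bm g,\bm g'$. Write $\bE=\sum_{h,h'}\bE_{hh'}$ with $\bE_{hh'}=\bZ_h^T(\bH^{-1})_{hh'}\bZ'_{h'}$. Suppose that $h\ge h'$ and condition on a good $\bm g$. Then the four entries of $\bE_{hh'}$ are linear forms in the Gaussian vector $\bm g'$, with standard deviation at most
\[
e^{h'}\|\bZ_h\|_F\,\|(\bH^{-1})_{hh'}\|_2\le6(100e^2)^{h+1}\zeta_h/\sqrt d .
\]
For $h<h'$ we exchange the roles of $\bm g$ and $\bm g'$. The same bounds hold for $\bE_-$. The triangle inequality gives, for large $\Gamma$,
\[
\big\|1_{\bm g}1_{\bm g'}(\|\bE\|_F+\|\bE_-\|_F)\big\|_{\psi_2}\le\frac C{\sqrt d}\sum_{h\ge0}(2h+1)\big(100e^2\Gamma^{-1/4}\big)^{h+1}\le\frac1{\sqrt d}.
\]
Together with~\eqref{eq:R}, this shows that
\begin{equation}\label{eq:two}
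\E_{\bm g,\bm g'}\big[1_{\bm g}1_{\bm g'}|\mathcal R|\big]\le2\qquad\text{for }\bH\in\mathcal G_{1/2},\ |\operatorname{Im}\theta|\le1 .
\end{equation}

\emph{Step 3: Fourier decay.} Let $\widetilde J=\E[1_{\bm g}1_{\bm g'}1_{\{\bH\in\mathcal G_1\}}\mathcal R]$. For real angles, the integrands of $J$ and $\widetilde J$ differ only if $\bH\in\mathcal G_{1/2}\setminus\mathcal G_1$. Thus $|J-\widetilde J|\le2\omega$ by~\eqref{eq:two}. As a function of $\theta$, $\widetilde J$ is periodic, analytic and bounded by $2$ in the strip. Its $m$th Fourier coefficient is therefore at most $2e^{-|m|}$ in modulus. Since $\nu$ annihilates the frequencies $|m|\le2q$, the right-hand side of~\eqref{eq:CS} is at most $C\|\nu\|^2(e^{-2q}+\omega)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $\bO\in SO(2d)$ generate $\mathcal P(d,s)$, let $x=\cos^2\theta$, and put $\bm V=\bO\oplus\bR_\theta$. The block of $\bL$ that belongs to $\mathcal P(d,s)\cup\{sx\}$ is orthogonally similar to $\bm C\oplus(-\bm C)$, where $\bm C=\frac{\sqrt s}2(\bm V+\bm V^{-1})$. Each of the $k$ starting vectors has two independent standard Gaussian components $\bm v$ in this block. The contribution of the block to the Krylov data is a fixed linear function of the Gram matrix of the vectors $\bm V^h\bm v$, $|h|\le D_a$.

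Replacing $\bm v$ by $\bm V^{D_a}\bm v$ does not change the joint law. So this Gram matrix is distributed as $\bH+\bD_\theta$, in dimension $2d$ and with $2k$ sequences for which $L_a=2D_a$. The assumption of the lemma gives~\eqref{eq:graded}. The remaining blocks add an independent summand whose law does not depend on $\theta$. Hence
\[
\E F\big(\Sigma\cup\mathcal P(d,s)\cup\{s\cos^2\theta\}\big)=\E\varphi(\bH+\bD_\theta)
\]
for some $\varphi$ with $0\le\varphi\le1$. Lift $\nu$ to the circle by dividing its mass at $\cos^2\theta$ equally among $\pm\theta$ and $\pi\pm\theta$. The average of a trigonometric polynomial of degree at most $2q$ over these four points is a polynomial of degree at most $q$ in $\cos^2\theta$. So Theorem~\ref{thm:trig} applies and proves the lemma.
\end{proof}

\end{document}
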